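\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Bin}{\mathrm{Bin}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{The Efficiency of FDR Control for Union Null Hypotheses:\\ A Cube-Root Law for Knockoff Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The simultaneous knockoff filter of Dai and Zheng selects signals shared by $K$ experiments by multiplying $K$ knockoff signs. We determine how much any other use of the signs can gain. We work in a Model-X model where each experiment yields one sign per feature, positive for a signal and a fair coin for a null. The list of features with $K$ positive signs contains every shared signal. A procedure that controls the false discovery rate (FDR) at level $q$ has \emph{efficiency} $\gamma$ if its power is at least $(1+\gamma)/2$ whenever nulls make up at most a fraction $\gamma q$ of the expected length of this list. For fixed $K$ and long lists, the efficiency is at most of order $2^{-K}$ for simultaneous knockoffs and $1/K$ for the joint mirror procedure. We prove matching bounds on the best efficiency over all procedures, for $q\le 1/5$, lists of expected length at least $u/q$ with $u$ large, and at most $p$ features, where $p\ge(u/q)^2$. As $u\to\infty$, the best efficiency tends to one if and only if $(\log u)^3/\min(K,\log p)\to\infty$, and to zero if and only if this ratio tends to zero. A filter based on a damped product of signs attains the optimal rate. It controls the FDR in finite samples whenever the signs are conditionally independent, fair for nulls, and positive with probability at least $1/2$ for signals.
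\end{abstract}

\section{Introduction}

A finding is more convincing when it appears in each of several studies. The hypothesis to be rejected is then a union, and a false finding may be null in one study, in all of them, or in any number between. A valid procedure has to allow for every mixture of these cases. This paper computes the cost of not knowing the mixture when the evidence consists of knockoff signs.

We use the formulation of \citet{dai}. There are $K$ independent experiments on the features $j\in[p]$. Let $\cH^k$ be the set of $j$ for which $X^k_j$ is independent of the outcome $Y^k$ given $X^k_{-j}$. The union nulls are $\cH=\bigcup_k\cH^k$, and the mutual signals are $\cS=[p]\setminus\cH$. A selection $\widehat\cS$ has
\[
\mathrm{FDR}=\E\left[\frac{|\widehat\cS\cap\cH|}{|\widehat\cS|\vee1}\right],
\qquad
\mathrm{Power}=\E\left[\frac{|\widehat\cS\cap\cS|}{|\cS|\vee1}\right].
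\]
Experiment $k$ compares a statistic $Z^k_j$ with its knockoff copy $\widetilde Z^k_j$ \citep{bc,cfjl}. Write $B_{jk}=\mathrm{sign}(Z^k_j-\widetilde Z^k_j)$, with ties broken by fair coins, and $D_j=\#\{k:B_{jk}=-1\}$. We call feature $j$ \emph{unanimous} if $D_j=0$.

Dai and Zheng observe that $\prod_kB_{jk}$ is a fair coin for every union null, and deduce finite-sample FDR control. They leave open which combination of the experiments is most powerful, and how power depends on $K$ and $p$. We answer both questions in a minimax sense, up to universal constants in the rate, for the first example below.

\subsection{Examples}

\subsubsection{The one-bit model}

Each experiment has one observation. The vector $X^k$ is uniform on $\{\pm1\}^p$. The nominal outcome $Y^k\in\{\pm1\}^p$ has $Y^k_j=X^k_j$ for $j\notin\cH^k$, and its other coordinates are independent fair coins. Then $\widetilde X^k=-X^k$ is a valid Model-X knockoff, and the signs $B_{jk}=X^k_jY^k_j$ are sufficient for $\cH^1,\dots,\cH^K$. A signal always has a positive sign, and the null signs are independent and fair. A limitation proved in this model therefore binds every procedure that is valid under the Model-X assumptions, even one that sees the raw data.

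Let $m_j$ be the number of experiments in which $j$ is null, and put
\begin{equation}\label{eq:sv}
s=|\cS|,\qquad v=\sum_{j\in\cH}2^{-m_j}.
\end{equation}
The unanimous list consists of all $s$ mutual signals and, on average, $v$ nulls. For $s\ge1$, Jensen's inequality bounds its FDR by $v/(s+v)$. An oracle who knows that $v/(s+v)\le q$ can report the list and have power one. A real procedure must first infer from the other features that $v$ is small.

\subsubsection{Linear models and independent $p$-values}

In more familiar models, signals may have negative signs and the magnitudes of the statistics are informative. Our filter allows both. It is valid for Fixed-X knockoffs in Gaussian linear models with a general design and known effect directions, or with an orthogonal design and unknown directions. It is also valid for independent $p$-values that are uniform under the null and have nonincreasing densities otherwise. Appendix A gives the details.

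\subsection{Prior work}

\paragraph{Finite-sample filters for union nulls}
Simultaneous knockoffs \citep{dai} and their group version \citep{wang} estimate the false discoveries by counting features with $D_j$ odd. The multi-environment knockoff filter \citep{li} counts those with $D_j\ge1$. The joint mirror procedure \citep{deng}, applied to signs, counts those with $D_j=1$. The last count is the smallest, but it can still overstate the false discoveries by a factor $K$.

\paragraph{Inclusion--exclusion}
An alternating count removes this bias. For $K=2$ it is the double-decoy estimate used in cross-linking mass spectrometry \citep{walz}. The closest work to ours is that of \citet{liulin}, who derive the alternating estimator for general $K$ and a general $p$-value cutoff. They prove minimax properties concerning its bias and conservativeness, and asymptotic FDR control. A knockoff sign corresponds to the cutoff $1/2$, where the variance of this estimator can be of order $2^K$ times its mean. We show that far shorter lists suffice, obtain finite-sample control, and prove a matching limit for arbitrary procedures.

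\paragraph{Unseen species and population recovery}
The alternating count has the form of the \citet{gt} estimator. Damping it by random truncation is due to \citet{et} and \citet{osw}. We use the Poisson truncation of the latter, whose bias can be analyzed with Laguerre polynomials as in \citet{kw}. Our lower bound uses two priors described by a generating function, as in \citet{psw}. Its quadratically spaced nodes come from the theory of approximate inclusion--exclusion \citep{ln,spalek}.

The map $m_j\mapsto D_j$ is the lossy population recovery channel with erasure probability $1/2$. When error is measured relative to $p$, that problem has a dimension-free parametric rate \citep{psw}. FDR control instead requires an error small relative to the length of the list. This produces a cube-root exponent, of the kind known for the different, bit-flipping channel \citep{psw,dos}.

\subsection{Our contributions}

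\begin{enumerate}
\item We bound the efficiency of every FDR-controlling procedure in the one-bit model, and show that the bound is attained up to universal constants in the rate (Theorem~\ref{thm:main}). The result holds for every $K$, for $q\le1/5$, and for lists of expected length at least $u/q$, where $u$ exceeds a universal constant and $p\ge(u/q)^2$.
\item In this setting, the transition from vanishing efficiency to oracle efficiency occurs when $\log u$ is of order $\min(K,\log p)^{1/3}$ (Corollary~\ref{cor}).
\item The filter that attains the rate is explicit. It controls the FDR in finite samples under a positivity condition on the signs of signals (Theorem~\ref{thm:filter}). If signals may have arbitrary signs, the efficiency cannot exceed order $1/\min(K,\log p)$ (Proposition~\ref{prop}).
\end{enumerate}

Section~\ref{sec:methods} reviews the existing counts and defines the filter. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their scope. The proofs are in Appendix B.

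\section{Methods}\label{sec:methods}

\subsection{The existing filters as weighted counts}\label{sec:existing}

Each method above estimates its false discoveries by a sum $\sum_jw_{D_j}$ with $w_0=0$. In the one-bit model, a feature that is null in $m\ge1$ experiments has $D_j\sim\Bin(m,1/2)$, and is unanimous with probability $2^{-m}$. Table~\ref{tab:weights} gives the moments of its weight relative to this probability.

\begin{table}[ht]
\centering
\begin{tabular}{l|ccc}
\hline
Method & $w_d$, $d\ge1$ & $2^m\E w_{D_j}$ & $2^m\E w_{D_j}^2$\\
\hline
Simultaneous knockoffs & $\one\{d\text{ odd}\}$ & $2^{m-1}$ & $2^{m-1}$\\
Multi-environment filter & $1$ & $2^m-1$ & $2^m-1$\\
Joint mirror & $\one\{d=1\}$ & $m$ & $m$\\
Inclusion--exclusion & $(-1)^{d+1}$ & $1$ & $2^m-1$\\
Damped product & see \eqref{eq:w} & in $[1,\coth(a/4)]$ & at most $5m\,e^{3(ma^2)^{1/3}}$\\
\hline
\end{tabular}
\caption{Moments of the weights. Simultaneous knockoffs select features with $D_j$ even. The other methods select unanimous features.}
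\label{tab:weights}
\end{table}

Suppose that every union null is null in all experiments, with $K$ fixed and $s\to\infty$. The estimated false discovery proportion (FDP) of the full list then falls below $q\le1/5$ only if $v/(s+v)=O(q2^{-K})$ for the first two methods, and only if $v/(s+v)=O(q/K)$ for the third. Inclusion--exclusion is unbiased, but its variance is $(2^K-1-2^{-K})v$. Its relative mean squared error is small only when $v\gg2^K$.

The usual ``$+1$'' correction does not make inclusion--exclusion valid. Take $K=p=2$ and let every hypothesis be null. With probability $1/8$, one feature is unanimous and the other has two negative signs. The corrected estimate is then $1-1=0$, so the FDR is at least $1/8$ at every level $q$.

\subsection{The damped product filter}

\subsubsection{Preliminaries}

Let $\cG$ be the information used to rank the features, such as the magnitudes of the statistics.

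\begin{definition}[Fair-or-positive signs]\label{def:fp}
The signs are fair-or-positive given $\cG$ if, possibly on an enlarged probability space, there is a random set $\cF\subseteq[p]\times[K]$ with two properties. First, $\cF$ contains every $(j,k)$ with $j\in\cH^k$. Second, given $(\cG,\cF)$, the signs in $\cF$ are independent fair coins and all other signs equal $+1$. We then write $m_j=\#\{k:(j,k)\in\cF\}$.
\end{definition}

The set $\cF$ is not observed. In the one-bit model it is the set of null pairs, so the two uses of $m_j$ agree. More generally, the definition holds if the signs are independent given $\cG$, fair for nulls, and positive with probability at least $1/2$ otherwise (Appendix A).

Fix a damping parameter $a>0$, and let $\pi_d=\PP\{\Poi(a)\ge d\}$. Our weights are
\begin{equation}\label{eq:w}
w_0=0,\qquad w_d=\frac{(-1)^{d+1}\pi_d}{1-e^{-a/2}}\quad(d\ge1).
\end{equation}
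Since $(-1)^{D_j}=\prod_kB_{jk}$, they damp the product of signs according to the number of negative factors. As $a\to\infty$ they give inclusion--exclusion, and as $a\to0$ they give twice the joint mirror count. Define
\begin{equation}\label{eq:Lambda}
Q(m)=\sum_{d=1}^m\binom md w_d,\quad
\Psi(m)=1+\sum_{d=1}^m\binom md w_d^2,\quad
\Lambda=2\vee\max_{m\in[K]}\frac{\Psi(m)}{Q(m)+2^m/p}.
\end{equation}

\subsubsection{Algorithm}

Choose $a>0$ and $\epsilon\in(0,1/5)$ in advance, and put $\omega=(\Lambda/\epsilon)\log(e/\epsilon)$.
\begin{itemize}
\item \textit{Step 1: Signs.} Obtain the signs $B_{jk}$ from the experiments, and compute each $D_j$.
\item \textit{Step 2: Scores.} Choose any $\cG$-measurable scores $T_1,\dots,T_p$. Ties are allowed.
\item \textit{Step 3: Counts.} For $t\in\{T_1,\dots,T_p\}$, compute
\[
R(t)=\#\{j:T_j\ge t,\ D_j=0\},\qquad \widehat V(t)=\sum_{j:T_j\ge t}w_{D_j}.
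\]
\item \textit{Step 4: Selection.} Let $\tau$ be the smallest such $t$ for which
\begin{equation}\label{eq:stop}
\frac{1+\epsilon}{1-\epsilon}\cdot\frac{\omega+\widehat V(t)_+}{R(t)\vee1}\le q,
\end{equation}
where $x_+=x\vee0$, and let $\tau=\infty$ if there is none. Select $\widehat\cS=\{j:T_j\ge\tau,\ D_j=0\}$.
\end{itemize}

\section{Theoretical Results}\label{sec:theory}

We compare a procedure with the oracle who knows $v/(s+v)$. The parameter $u$ below is the number of false discoveries that level $q$ allows in the shortest list considered.

\begin{definition}[Efficiency]\label{def:eff}
Fix $K$, $p$, $q$ and $u$. A number $\gamma\in[0,1]$ is attainable if some procedure, possibly randomized, has the following properties.
\begin{itemize}
\item[(i)] Its FDR is at most $q$ in every one-bit instance with $K$ experiments and at most $p$ features.
\item[(ii)] Its power is at least $(1+\gamma)/2$ in each of these instances that satisfies
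\[
q(s+v)\ge u\qquad\text{and}\qquad \frac{v}{s+v}\le\gamma q.
\]
\end{itemize}
The optimal efficiency $\gamma^*$ is the supremum of the attainable $\gamma$.
\end{definition}

If $\gamma$ is attainable, so is every smaller value. When $\gamma^*\to1$, power tends to one on lists whose FDP is almost $q$. Our main result determines $\gamma^*$.

\begin{theorem}\label{thm:main}
There are universal constants $c,C,u_0>0$ with the following property. Let $K\ge1$, $0<q\le1/5$, $u\ge u_0$ and $p\ge(u/q)^2$. Put
\[
\kappa=\min(K,\log p),\qquad L=\log\left(e+\frac{u^2}{\kappa}\right),\qquad
\psi=\min\left\{\frac u\kappa,\ \sqrt{\frac{L^3}{\kappa}},\ L\right\}.
\]
Then
\begin{equation}\label{eq:main}
c\,\psi\ \le\ \log\frac1{1-\gamma^*}\ \le\ C\,\psi.
\end{equation}
The left inequality is achieved by the damped product filter with equal scores, $a=c_0\psi$ and $\epsilon=e^{-a/2}/10$, for a universal constant $c_0$.
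\end{theorem}

Table~\ref{tab:regimes} lists the four regimes of \eqref{eq:main}. For example, when $K\le\log p$, a budget $u$ of order $\sqrt K$ already gives efficiency of order $K^{-1/2}$. The joint mirror count stays at order $1/K$ however long the list is.

\begin{table}[ht]
\centering
\begin{tabular}{l|l}
\hline
Budget & Optimal efficiency\\
\hline
$u\le\sqrt\kappa$ & $\gamma^*\asymp u/\kappa$\\
$u\ge\sqrt\kappa$ and $\log u\le\kappa^{1/3}$ & $\gamma^*\asymp L^{3/2}/\sqrt\kappa$\\
$\kappa^{1/3}\le\log u\le\kappa$ & $1-\gamma^*=\exp\{-\Theta((\log u)^{3/2}/\sqrt\kappa)\}$\\
$\log u\ge\kappa$ & $1-\gamma^*=u^{-\Theta(1)}$\\
\hline
\end{tabular}
\caption{The regimes of Theorem~\ref{thm:main}. All implied constants are universal.}
\label{tab:regimes}
\end{table}

\begin{corollary}\label{cor}
Along any sequence that satisfies the assumptions of Theorem~\ref{thm:main} and has $u\to\infty$,
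\[
\gamma^*\to1\iff\frac{(\log u)^3}{\min(K,\log p)}\to\infty,
\qquad
\gamma^*\to0\iff\frac{(\log u)^3}{\min(K,\log p)}\to0.
\]
\end{corollary}

In particular, fix $q$ and let the list length $u/q$ be $p^{\alpha}$, for some $0<\alpha\le1/2$. Then the oracle can be matched asymptotically, whatever the number of experiments.

The guarantees for the filter extend beyond the one-bit model.

\begin{theorem}\label{thm:filter}
Suppose that the signs are fair-or-positive given $\cG$. Let $q\in(0,1)$, $a>0$ and $\epsilon\in(0,1/5)$.
\begin{itemize}
\item[(a)] The damped product filter has $\mathrm{FDR}\le q$ for the union nulls.
\item[(b)] Condition on $(\cG,\cF)$ and fix $t\in\{T_1,\dots,T_p\}$. Let
\[
s_t=\#\{j:T_j\ge t,\ m_j=0\},\qquad v_t=\sum_{j:T_j\ge t,\ m_j\ge1}2^{-m_j},\qquad u_t=q(s_t+v_t).
\]
Suppose that $u_t\ge\Lambda/\epsilon^3$ and $v_t\le(1-5\epsilon)\tanh(a/4)\,u_t$. Then, with conditional probability at least $1-2\epsilon$, the filter selects every unanimous feature with $T_j\ge t$.
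\end{itemize}
\end{theorem}

The key fact is that the damped weights have bounded relative bias for every $m$, while their relative second moment grows only like $\exp\{O(m^{1/3})\}$ for fixed $a$.

\begin{lemma}\label{lem:w}
Let $a>0$ and $m,d\ge1$.
\begin{itemize}
\item[(a)] $|w_d|\le2$ and $1\le Q(m)\le\coth(a/4)$.
\item[(b)] $Q(m)\ge\min(m,1/a)/3$ and $\Psi(m)\le5m\exp\{3(ma^2)^{1/3}\}$.
\item[(c)] If $\log p\ge\max(5,16a)$ and $\kappa=\min(K,\log p)$, then $\Lambda\le15(1+4a\kappa)\exp\{3(4\kappa a^2)^{1/3}\}$.
\end{itemize}
\end{lemma}

The FDR theorem of \citet{dai} places no condition on the signs of signals, whereas Theorem~\ref{thm:filter} does. Some such condition is necessary. Call an instance \emph{signed} if each non-null pair $(j,k)$ may have either $Y^k_j=X^k_j$ or $Y^k_j=-X^k_j$.

\begin{proposition}\label{prop}
Under the assumptions of Theorem~\ref{thm:main}, suppose that part (i) of Definition~\ref{def:eff} is required for all signed instances, with part (ii) unchanged. Then every attainable $\gamma$ is at most $400/\kappa$.
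\end{proposition}

\section{Discussion}\label{sec:disc}

In the one-bit model, neither the factor $2^{K}$ lost by the product of signs nor the factor $K$ lost by the joint mirror count is intrinsic to union nulls. Both disappear once $\log u\gg\kappa^{1/3}$. When $\log u\ll\kappa^{1/3}$, every valid procedure loses an unbounded factor.

The lower bound is a worst-case statement about a model in which magnitudes carry no information. It does not restrict a procedure that is valid only in a smaller parametric model. Its hardest instances contain many features that are null in a large number of experiments, and informative magnitudes may screen such features out.

We have not optimized the constants, and we report no numerical study. The offset $\omega$ is large for short lists, so the existing filters may be preferable when there are few signals. The optimal tuning uses the target budget $u$. Adapting to an unknown budget, and finding the exact constant in the cube-root transition, remain open.

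\appendix

\section*{Appendix A: Models with fair-or-positive signs}

\paragraph{Independent signs}
Suppose that, given $\cG$, the signs are independent with $\PP\{B_{jk}=1\mid\cG\}=\vartheta_{jk}\ge1/2$, and that equality holds for null pairs. Put $(j,k)$ in $\cF$ whenever $B_{jk}=-1$, and independently with probability $(1-\vartheta_{jk})/\vartheta_{jk}$ when $B_{jk}=1$. A pair then lies in $\cF$ with each of the two signs with the same probability $1-\vartheta_{jk}$. Null pairs always lie in $\cF$, so Definition~\ref{def:fp} holds. For independent experiments, it suffices to check this condition within each one.

\paragraph{Fixed-X knockoffs with known directions}
Let $Y\sim\mathcal N(X\beta,\sigma^2I)$, with columns oriented so that $\beta\ge0$. Let $\widetilde X^\top\widetilde X=X^\top X$ and $\widetilde X^\top X=X^\top X-\Delta$, where $\Delta$ is diagonal and positive definite. Put $Z=X^\top Y$ and $\widetilde Z=\widetilde X^\top Y$. Then $Z-\widetilde Z\sim\mathcal N(\Delta\beta,2\sigma^2\Delta)$ is independent of $Z+\widetilde Z$. Let $\cG$ be generated by $Z+\widetilde Z$ and the $|Z_j-\widetilde Z_j|$. Given $\cG$, the signs are independent, with odds $\exp(\beta_j|Z_j-\widetilde Z_j|/\sigma^2)\ge1$ of being positive.

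\paragraph{Orthogonal designs}
Let $[X\ \widetilde X]$ have orthonormal columns, and let $\beta$ be arbitrary. Put $Z_j=|X_j^\top Y|$ and $\widetilde Z_j=|\widetilde X_j^\top Y|$, and let $\cG$ be generated by the unordered pairs $\{Z_j,\widetilde Z_j\}$. The pairs are independent. If the $j$th pair has values $x>y$, the odds of a positive sign are $\cosh(\beta_jx/\sigma^2)/\cosh(\beta_jy/\sigma^2)\ge1$.

\paragraph{Independent $p$-values}
Put $B_{jk}=\mathrm{sign}(1/2-P_{jk})$, and let $\cG$ be generated by the values $\min(P_{jk},1-P_{jk})$. If $P_{jk}$ has a nonincreasing density $\phi$ and this minimum equals $x$, the odds are $\phi(x)/\phi(1-x)\ge1$. They equal one for a uniform $p$-value.

\section*{Appendix B: Proofs}

The constant $u_0$ is taken large enough for finitely many numerical inequalities below. Theorem~\ref{thm:filter} and Lemma~\ref{lem:w} are proved in B.3 and B.4, without using Theorem~\ref{thm:main}.

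\subsection*{B.1: Proof of Theorem \ref{thm:main} and Corollary \ref{cor}}

\paragraph{The left inequality}
Take $a=c_0\psi$, $\rho=e^{-a/2}$ and $\epsilon=\rho/10$. The quantity $\Lambda$ is nondecreasing in the number of features, so it suffices to bound it for $p$ features. Since $e+u^2\le p$, we have $a\le c_0L\le c_0\log p$. Thus Lemma~\ref{lem:w}(c) applies when $c_0\le1/16$. Also $\kappa a^2\le c_0^2L^3$, so $3a/2+3(4\kappa a^2)^{1/3}\le L/8$ for small $c_0$. Hence
\[
\Lambda/\epsilon^3\le15000\,(1+4a\kappa)\,e^{L/8}.
\]
For $u\ge u_0$ we have $15000\,e^{L/8}\le15000(e+u^2)^{1/8}\le u/2$. With $x=u/\sqrt\kappa$, the definition of $\psi$ gives
\[
\frac{a\kappa\,e^{L/8}}u\le c_0\min\left\{1,\frac{\log^{3/2}(e+x^2)}x\right\}(e+x^2)^{1/8}.
\]
The function of $x$ on the right is bounded on $(0,\infty)$. Therefore $\Lambda/\epsilon^3\le u$ for a small universal $c_0$.

Let $\gamma=(1-5\epsilon)\tanh(a/4)$. By Theorem~\ref{thm:filter} with equal scores, the filter controls the FDR, and it has power at least $1-2\epsilon\ge(1+\gamma)/2$ on the instances in Definition~\ref{def:eff}(ii). So $\gamma$ is attainable. Since $\tanh(a/4)=(1-\rho)/(1+\rho)$,
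\[
1-\gamma=\frac{\rho(5-\rho)}{2(1+\rho)},\qquad
\frac{d\log(1-\gamma)}{d\log\rho}=1-\frac\rho{5-\rho}-\frac\rho{1+\rho}\ge\frac14\quad(0<\rho\le1).
\]
As $1-\gamma=1$ at $\rho=1$, we obtain $1-\gamma\le\rho^{1/4}=e^{-c_0\psi/8}$.

\paragraph{The right inequality}
Put $n=u/q$ and $K_0=\min\{K,\lfloor(\log_2p)/4\rfloor\}$, so that $\kappa/4\le K_0\le\kappa$. For a real polynomial $f(z)=\sum_mf_mz^m$ of degree at most $K_0$, define
\[
\widehat f_d=\sum_mf_m\binom md,\qquad
\nu(f)=\sum_{m\ge1}(f_m)_+,\qquad
\chi^2(f)=\sum_{d=0}^{K_0}\widehat f_d^{\,2}\Big/\binom{K_0}d .
\]
Note that $\widehat f_d$ is the coefficient of $z^d$ in $f(1+z)$. We use $f$ to exchange mutual signals for nulls. The quantity $\nu(f)$ measures the nulls that must be present before the exchange, and $\chi^2(f)$ measures how visible the exchange is. The next two lemmas are proved in B.2.

\begin{lemma}\label{lem:priors}
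Under the assumptions of Theorem~\ref{thm:main}, let $\gamma>0$ be attainable. Let $f$ have degree at most $K_0$, with $f(0)=1$ and $f(1)=0$. Let $0<\theta\le8u$ and $b>0$ satisfy $\bar\mu:=b+\theta\nu(f)\le2u$. Then
\begin{equation}\label{eq:priors}
\frac{1+\gamma}2\left(1-\delta-\frac3{\sqrt u}\right)\le\frac{2u}{\bar\mu+\theta}+\theta\sqrt{\frac{\chi^2(f)}{2b}},
\qquad
\delta=\min\left\{\frac{\bar\mu}{\gamma u},\frac{2u}{(2\gamma u-\bar\mu)_+^2}\right\}.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:poly}
(a) For integers $J,h\ge1$, there is a polynomial $g$ of degree at most $hJ^2$, with a zero of order at least $J$ at $1$, such that $g_0=1$, $-4\le g_1<0$ and $\sum_{m\ge2}|g_m|\le14/h$.

(b) Let $f\ne0$ have degree at most $M$ and a zero of order at least $J\ge2$ at $1$, where $M$ and $J$ are integers with $e^2M^2\le K_0J$. Then $M\le K_0$ and $\chi^2(f)\le2e^{-J}\big(\sum_{m\ge2}|f_m|\big)^2$.
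\end{lemma}

\textit{Step 1: Small efficiency.}
Suppose that $0<\zeta<1/100$, and that some $f$ as in Lemma~\ref{lem:priors} satisfies
\begin{equation}\label{eq:zeta}
\nu(f)\le\zeta,\qquad\chi^2(f)\le\zeta/(1000u).
\end{equation}
Take $\gamma=100\zeta$, $\theta=8u$ and $b=\zeta u$. Then $\bar\mu\le9\zeta u$ and $\delta\le0.09$, so the left side of \eqref{eq:priors} is at least $0.45$. The right side is at most $1/4+\sqrt{0.032}<0.43$. Hence $\gamma$ is not attainable, and $\gamma^*\le100\zeta$. This bound is trivial for $\zeta\ge1/100$, so we need to verify \eqref{eq:zeta} only for $\zeta<1/100$.

First take $f(z)=1-z$. It has $\nu(f)=0$ and $\chi^2(f)=1/K_0$, so \eqref{eq:zeta} holds with $\zeta=1000u/K_0$.

Next take $J=\lceil40L\rceil$, $\zeta=80\sqrt{J^3/K_0}$ and $h=\lfloor e^{-1}\sqrt{K_0/J^3}\rfloor$. If $\zeta<1/100$, then $h\ge1$, $14/h\le\zeta$ and $e^2(hJ^2)^2\le K_0J$. Lemma~\ref{lem:poly} gives $g$ with $\nu(g)\le\zeta$ and $\chi^2(g)\le2\zeta^2e^{-J}$. Since $u/\sqrt{K_0}\le2e^{L/2}\le2e^{J/2}$ and $J\ge40$,
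\[
2000u\zeta\le320000\,J^{3/2}e^{J/2}\le e^J.
\]
So \eqref{eq:zeta} holds again. Together, the two choices give a universal $C_1\ge1$ with
\begin{equation}\label{eq:step1}
\gamma^*\le C_1\psi_0,\qquad\psi_0=\min\{u/\kappa,\sqrt{L^3/\kappa}\}.
\end{equation}

\textit{Step 2: A bound from one experiment.}
We show that
\begin{equation}\label{eq:step2}
1-\gamma^*\ge1/(48u).
\end{equation}
Suppose that a procedure attains some $\gamma>1-1/(48u)$, and let $A=\{\widehat\cS\ne\emptyset\}$. Put $N=\lfloor2\gamma u\rfloor\ge2u-2$ and $s=\lceil n-N/2\rceil$. Consider $s+N\le p$ features, all of which are signals in experiments $2,\dots,K$. Let $\cH^1$ be a uniformly random set of size $N$ under $P$, and of size $N+4$ under $P'$. Under $P$ every instance satisfies the conditions in Definition~\ref{def:eff}(ii), so $P(A^c)\le(1-\gamma)/2<1/(96u)$.

Let $I$ be the number of negative signs. Under $P'$, the unanimous list has $R=s+N-I$ members, of which $V=N+4-I\sim\Bin(N+4,1/2)$ are null. Given the data, each unanimous feature is null with probability $V/R$, and every other feature is null. Hence $q\ge\E'[\one_AV/R]$. Size-biasing and Jensen's inequality give
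\[
\E'\left[\frac VR\right]=\frac{N+4}2\,\E\left[\frac1{s-3+\Bin(N+3,1/2)}\right]\ge\frac{N/2+2}{s+N/2-1}\ge\frac{u+1}n=q+\frac qu.
\]
Also $V/R\le(N+4)/(s+N)\le3q$. Therefore $P'(A^c)\ge1/(3u)$.

Given $I$, the data have the same law under $P$ and $P'$. On $\{I\le3N/4\}$, the likelihood ratio is
\[
\frac{dP'}{dP}=\prod_{i=1}^4\frac{N+i}{2(N+i-I)}\le16.
\]
By Hoeffding's inequality, $P'\{I>3N/4\}\le1/(6u)$ for $u\ge u_0$. Thus $P(A^c)\ge1/(96u)$, a contradiction.

\textit{Step 3: Efficiency close to one.}
Put $\ell=\log u$, $r=\lceil15\sqrt{\ell^3/K_0}\rceil$ and $\eta=20^{-r-1}$. We show that
\begin{equation}\label{eq:step3}
1-\gamma^*\ge\eta^4/48.
\end{equation}
If $\eta<u^{-1/4}$, this follows from \eqref{eq:step2}. So assume $\eta\ge u^{-1/4}$. Then $r\le\ell$, and $J_0=\lceil2\ell/r\rceil\le3\ell/r$.

Take $g$ from Lemma~\ref{lem:poly}(a) with parameters $J_0$ and $h=1$, and let $f=g^r$. The absolute values of the coefficients of $f$ sum to at most $20^r$. Its degree is at most $M=rJ_0^2$, and it has a zero of order at least $J=rJ_0\ge2\ell$ at $1$. Moreover,
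\[
e^2M^2/J=e^2rJ_0^3\le27e^2\ell^3/r^2\le K_0.
\]
Lemma~\ref{lem:poly}(b) gives $\chi^2(f)\le2\cdot20^{2r}u^{-2}$.

Suppose that $\gamma=1-\eta$ is attainable. Apply Lemma~\ref{lem:priors} with $\theta=8\eta u$ and $b=2u(1-2\eta)-\theta\nu(f)$. Since $\theta\nu(f)\le0.4u$, we have $b\ge u$. Also $\bar\mu=2u(1-2\eta)$, so $\delta\le1/(2\eta^2u)\le1/(2\sqrt u)$. Then \eqref{eq:priors} implies
\[
1-\frac\eta2-\frac{3.5}{\sqrt u}\le\frac1{1+2\eta}+\frac{0.4}{\sqrt u}\le1-\frac{3\eta}2+\frac{0.4}{\sqrt u}.
\]
This gives $\eta\le4/\sqrt u$, which contradicts $\eta\ge u^{-1/4}$. Hence $1-\gamma^*\ge\eta$, and \eqref{eq:step3} follows.

\textit{Step 4: Combining the bounds.}
Write $\Gamma=-\log(1-\gamma^*)$. If $\psi_0\le1/(2C_1)$, then $\psi=\psi_0$ because $L\ge1$, and \eqref{eq:step1} gives $\Gamma\le2\gamma^*\le2C_1\psi$.

Otherwise $\kappa\le2C_1u$. With $x=u/\sqrt\kappa$ and $u\ge u_0$, we then have $x^2\ge\sqrt u$ and $L\ge\ell/2$. By \eqref{eq:step2}, $\Gamma=O(L)$. By \eqref{eq:step3}, $\Gamma=O(1+\sqrt{L^3/\kappa})$, which is $O(\sqrt{L^3/\kappa})$ because $\psi_0>1/(2C_1)$. Finally, $\sqrt{L^3/\kappa}=(u/\kappa)L^{3/2}/x=O(u/\kappa)$ because $x\ge1$. So $\Gamma=O(\psi)$, with a universal constant. \qed

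\paragraph{Proof of Corollary \ref{cor}}
Let $y=(\log u)^3/\kappa$. Since $L\le3\log u$, we have $\psi\le\sqrt{27y}$. Along any subsequence on which $y$ is bounded away from zero, $\kappa=O(\log^3u)$. There $L\sim2\log u$ and $u/\kappa\ge\log u$ eventually, so $\psi\ge\min(\sqrt y,\log u)$ eventually. Hence $\psi\to\infty$ exactly when $y\to\infty$, and $\psi\to0$ exactly when $y\to0$. Now apply \eqref{eq:main}. \qed

\subsection*{B.2: Proofs of the lemmas used for Theorem \ref{thm:main}}

\begin{proof}[Proof of Lemma \ref{lem:priors}]
Fix a procedure that attains $\gamma$. Extend it to instances with more than $p$ features by selecting nothing, and let $A=\{\widehat\cS\ne\emptyset\}$.

\textit{A family of priors.}
Let $\mu=(\mu_0,\dots,\mu_{K_0})$ be nonnegative with sum $2n$, and write $\bar\mu=2n-\mu_0$. Independently for each $m$, draw a $\Poi(2^m\mu_m)$ number of features of type $m$. Each is null in an independent, uniformly random $m$-subset of $[K_0]$, and is a signal in all other experiments. List the features in uniformly random order, and call the resulting law $P_\mu$.

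Fix a sign pattern on $[K_0]$ with $d$ negative entries. By Poisson thinning, the number of features of type $m$ that show this pattern is Poisson with mean $\mu_m\binom md/\binom{K_0}d$. These numbers are independent over types and patterns. So the observed pattern counts are independent Poisson variables with means $S_d(\mu)/\binom{K_0}d$, where $S_d(\mu)=\sum_m\mu_m\binom md$. Given these counts, the law of the data does not depend on $\mu$.

\textit{The FDR constraint.}
Given the data, a unanimous feature is null with probability $\bar\mu/(2n)$, and every other feature is null. Averaging the FDR over the prior gives
\begin{equation}\label{eq:fdrA}
\frac{\bar\mu}{2n}\,P_\mu(A)\le q.
\end{equation}

\textit{The power constraint.}
Suppose that $\bar\mu\le2u$. We bound the probability that the random instance fails the conditions of Definition~\ref{def:eff}(ii). The expected number of features is at most $2^{K_0}\cdot2n\le2p^{3/4}$. So there are more than $p$ features with probability at most $2p^{-1/4}\le2/\sqrt u$. Next, $s\sim\Poi(\mu_0)$ with $1.6n\le\mu_0\le2n$. Chebyshev's inequality gives $P_\mu\{s<n\}\le6/n\le1/\sqrt u$.

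The variable $v$ in \eqref{eq:sv} is independent of $s$, with mean $\bar\mu$ and variance at most $\bar\mu/2$. Consider the event $\{s\ge n,\ v>\gamma q(s+v)\}$. It implies $v>\gamma u$, so its probability is at most $\bar\mu/(\gamma u)$. In addition, $\gamma q(s+v)-v$ has mean $2\gamma u-\bar\mu$ and variance at most $2nq^2+\bar\mu/2\le2u$. So the probability is also at most $2u/(2\gamma u-\bar\mu)_+^2$. In any instance, the power is at most the probability of $A$. Therefore
\begin{equation}\label{eq:powA}
P_\mu(A)\ge\frac{1+\gamma}2\left(1-\delta-\frac3{\sqrt u}\right).
\end{equation}

\textit{The two priors.}
Set $\mu_m=\theta(f_m)_++b\one\{m=K_0\}$ for $m\ge1$, so that $\bar\mu=b+\theta\nu(f)$, and set $\mu_0=2n-\bar\mu$. Let $\mu'_m=\mu_m-\theta f_m$ for all $m$. Then $\mu'_m\ge0$ for $m\ge1$, and $\mu'_0=2n-\bar\mu-\theta\ge2n-10u\ge0$. Since $f(1)=0$, the entries of $\mu'$ sum to $2n$. By \eqref{eq:fdrA}, $P_{\mu'}(A)\le2u/(\bar\mu+\theta)$.

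We have $S_d(\mu)-S_d(\mu')=\theta\widehat f_d$ and $S_d(\mu)\ge b\binom{K_0}d$. The Kullback--Leibler divergence satisfies $\mathrm{KL}(\Poi(x')\,\|\,\Poi(x))\le(x'-x)^2/x$. Summing over patterns bounds the divergence between the two laws of the data by
\[
\sum_{d=0}^{K_0}\frac{\{S_d(\mu')-S_d(\mu)\}^2}{S_d(\mu)}\le\frac{\theta^2\chi^2(f)}b.
\]
Pinsker's inequality gives $P_\mu(A)\le P_{\mu'}(A)+\theta\sqrt{\chi^2(f)/(2b)}$. Combining this with \eqref{eq:powA} proves \eqref{eq:priors}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:poly}]
(a) Put $N=J-1$ and $x_i=1+hi^2$ for $0\le i\le N$. Let
\[
\alpha_i=\prod_{l\ne i}\frac{x_l}{x_l-x_i},\qquad g(z)=1-\sum_{i=0}^N\alpha_iz^{x_i}.
\]
The degree of $g$ is $1+hN^2\le hJ^2$. For $d<J$, Lagrange interpolation of the polynomial $x\mapsto\binom xd$ at zero gives $\sum_i\alpha_i\binom{x_i}d=\one\{d=0\}$. Hence $\widehat g_d=0$ for $d<J$, which is the required zero at $1$.

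We have $-g_1=\alpha_0=\prod_{l=1}^N\{1+1/(hl^2)\}$, which lies between $1$ and $\sinh(\pi)/\pi<4$. For $i\ge1$,
\[
\prod_{l\ne i}x_l=\frac{\alpha_0h^N(N!)^2}{x_i},\qquad
\prod_{l\ne i}|x_l-x_i|=\frac{h^N(N-i)!\,(N+i)!}2.
\]
Since $(N!)^2\le(N-i)!\,(N+i)!$, we get $|\alpha_i|\le8/(hi^2)$. These bounds sum to less than $14/h$.

(b) Since $J\le M$, the hypothesis gives $M\le K_0$. We have $\widehat f_d=0$ for $d<J$ and for $d>M$. For $d\ge2$, we have $|\widehat f_d|\le\binom Md\sum_{m\ge2}|f_m|$. Using $\binom Md/\binom{K_0}d\le(M/K_0)^d$ and $\binom Md\le(eM/d)^d$,
\[
\sum_{d=J}^M\binom Md^2\Big/\binom{K_0}d\le\sum_{d\ge J}\left(\frac{eM^2}{K_0d}\right)^d\le\sum_{d\ge J}e^{-d}\le2e^{-J}.\qedhere
\]
\end{proof}

\subsection*{B.3: Proof of Theorem \ref{thm:filter}}

Condition throughout on $(\cG,\cF)$. The scores are then fixed, and the $D_j\sim\Bin(m_j,1/2)$ are independent. Every union null has $m_j\ge1$. A feature with $m_j=0$ is unanimous and has weight zero. By \eqref{eq:Lambda},
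\begin{equation}\label{eq:second}
2^{-m}\Psi(m)\le\Lambda\{2^{-m}Q(m)+1/p\}\qquad(m\in[K]).
\end{equation}

(a) For a feature with $m=m_j\ge1$, let $\xi_j=(1-\epsilon)\one\{D_j=0\}-w_{D_j}$. By Lemma~\ref{lem:w}(a),
\[
|\xi_j|\le2,\qquad
\E\xi_j=2^{-m}\{1-\epsilon-Q(m)\}\le-\epsilon2^{-m}Q(m),\qquad
\E\xi_j^2\le2^{-m}\Psi(m).
\]
Put $\lambda=\epsilon/\Lambda\le1/2$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ and \eqref{eq:second} give $\E e^{\lambda\xi_j}\le1+\lambda\epsilon/p$.

Order these features by decreasing score, breaking ties by index. Let $\Xi_i$ be the sum of the first $i$ of the $\xi_j$, with $\Xi_0=0$, and let $U=\max_i\Xi_i$. The process $\exp(\lambda\Xi_i-i\lambda\epsilon/p)$ is a nonnegative supermartingale with at most $p$ steps. Ville's inequality gives $\PP\{U\ge x\}\le e^{1-\lambda x}$. Since $\lambda\omega=\log(e/\epsilon)\ge1$,
\begin{equation}\label{eq:U}
\E\max(1,U/\omega)\le1+\frac{e^{1-\lambda\omega}}{\lambda\omega}\le1+\epsilon.
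\end{equation}

Let $V(t)$ count the unanimous features with $T_j\ge t$ and $m_j\ge1$. It bounds the number of false discoveries at threshold $t$. The difference $(1-\epsilon)V(t)-\widehat V(t)$ is one of the $\Xi_i$, so $(1-\epsilon)V(t)\le\widehat V(t)_++U$ for all $t$. If $\tau<\infty$, then \eqref{eq:stop} yields
\[
\frac{V(\tau)}{R(\tau)\vee1}\le\frac q{1+\epsilon}\cdot\frac{\widehat V(\tau)_++U}{\widehat V(\tau)_++\omega}\le\frac q{1+\epsilon}\max(1,U/\omega).
\]
If $\tau=\infty$, the FDP is zero. Taking expectations and using \eqref{eq:U} proves (a).

(b) By Lemma~\ref{lem:w}(a), $\E\widehat V(t)\le\coth(a/4)\,v_t\le(1-5\epsilon)u_t$. By \eqref{eq:second}, the variance of $\widehat V(t)$ is at most $\Lambda(u_t+1)$. The variable $qR(t)$ has mean $u_t$ and variance at most $v_t\le u_t$. Since $\Lambda\ge2$ and $u_t\ge2$, Chebyshev's inequality shows that
\[
\widehat V(t)\le(1-4\epsilon)u_t\qquad\text{and}\qquad qR(t)\ge(1-\epsilon)u_t
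\]
both hold, except with probability at most
\[
\frac{\Lambda(u_t+1)+u_t}{\epsilon^2u_t^2}\le\frac{2\Lambda}{\epsilon^2u_t}\le2\epsilon.
\]
Also $\omega\le\Lambda/\epsilon^2\le\epsilon u_t$. When both inequalities hold, the left side of \eqref{eq:stop} is at most $q(1+\epsilon)(1-3\epsilon)/(1-\epsilon)^2\le q$. Hence $\tau\le t$. \qed

\subsection*{B.4: Proof of the lemma used for Theorem \ref{thm:filter}}

\begin{proof}[Proof of Lemma \ref{lem:w}]
(a) The $\pi_d$ decrease, so $|w_d|\le w_1=1+e^{-a/2}\le2$. Let $N\sim\Poi(a)$. The identity $\sum_{d=0}^i(-1)^d\binom md=(-1)^i\binom{m-1}i$ gives
\[
y(a):=\sum_{d=0}^m(-1)^d\binom md\pi_d=\E\left[(-1)^N\binom{m-1}N\right]=e^{-a}\mathcal L_{m-1}(a),
\]
where $\mathcal L_i(x)=\sum_l\binom il(-x)^l/l!$ is the Laguerre polynomial. Thus
\[
Q(m)=\frac{1-y(a)}{1-e^{-a/2}}.
\]
We use the classical bound $|\mathcal L_i(x)|\le e^{x/2}$, valid for all $i\ge0$ and $x\ge0$ \citep[(7.21.3)]{szego}. It gives $|y(a)|\le e^{-a/2}$, which proves (a).

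(b) By Kummer's transformation,
\[
y(x)={}_1F_1(m;1;-x)=\sum_{i\ge0}\frac{m(m+1)\cdots(m+i-1)}{(i!)^2}(-x)^i.
\]
This function satisfies $xy''+(1+x)y'+my=0$. Put $F(x)=y(x)^2+xy'(x)^2/m$. Then $F(0)=1$ and $F'(x)=-(1+2x)y'(x)^2/m$.

For $0\le x\le1/m$, the series for $-y'(x)$ alternates and starts with $m$. The ratios of the absolute values of its successive terms are $(m+i+1)x/\{(i+1)(i+2)\}\le mx\le1$. Hence $-y'(x)\ge m(1-mx)$. With $z=\min(am,1)$,
\[
y(a)^2\le F(a)\le1-\int_0^{z/m}m(1-mx)^2\,dx=1-\frac{1-(1-z)^3}3\le1-\frac z3.
\]
So $1-y(a)\ge z/6$. Since $1-e^{-a/2}\le a/2$, we obtain $Q(m)\ge\min(m,1/a)/3$.

For $d\ge1$ and $i\ge0$, we have $(d+i)!\ge d!\,(1+i)!$. Comparing the Poisson series term by term gives $\pi_d\le\pi_1a^{d-1}/d!$, and so $|w_d|\le2a^{d-1}/d!$. Therefore
\[
\Psi(m)-1\le4m\sum_{d\ge1}\frac{(ma^2)^{d-1}}{(d!)^3}
\le4m\left\{\sum_{i\ge0}\frac{(ma^2)^{i/3}}{i!}\right\}^3
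=4m\exp\{3(ma^2)^{1/3}\}.
\]

(c) Let $m\in[K]$. If $m\le4\log p$, then $m\le4\kappa$, and (b) gives
\[
\Psi(m)/Q(m)\le15\max(1,am)\exp\{3(ma^2)^{1/3}\}\le15(1+4a\kappa)\exp\{3(4\kappa a^2)^{1/3}\}.
\]
If $m>4\log p$, then $m\ge20$ and $a\le m/64$. In this case $5m\le e^{m/4}$ and $(ma^2)^{1/3}\le m/16$. Thus $\Psi(m)\le e^{7m/16}\le2^me^{-m/4}\le2^m/p$, and the ratio in \eqref{eq:Lambda} is at most one.
\end{proof}

\subsection*{B.5: Proof of Proposition \ref{prop}}

Suppose that a procedure attains some $\gamma\ge100/K_0$, so that $K_0\ge100$. We use the notation from the proof of Lemma~\ref{lem:priors}. Let $b=10u/K_0$, $\mu_{K_0}=b$ and $\mu_0=2n-b$, and let the other entries of $\mu$ be zero. Then $\delta\le0.1$, so \eqref{eq:powA} gives $P_\mu(A)>0.4$. Under $P_\mu$, the unanimous pattern has a $\Poi(2n)$ count, and every other pattern on $[K_0]$ has a $\Poi(b)$ count.

Define a second prior, on signed instances, by drawing the following features independently and listing them in random order. All are positive signals in the experiments after $K_0$.
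\begin{itemize}
\item For each $k\in[K_0]$, draw $\Poi(2b)$ features that are null in experiment $k$ and positive signals elsewhere.
\item Draw $\Poi(2n-10u)$ mutual signals with all signs positive.
\item For each pattern on $[K_0]$ with at least two negative signs, draw $\Poi(b)$ mutual signals with that pattern.
\end{itemize}
The data have the same law under both priors.

Let $F$ be the fraction of the selected features that are not unanimous, with $F=0$ on $A^c$. Under the first prior these features are all null, so $\E F\le q$. Under the second prior, each unanimous feature is null with conditional probability $K_0b/(2n)=5q$. Hence $5q\{P_\mu(A)-\E F\}\le q$. It follows that $P_\mu(A)\le q+1/5\le0.4$, a contradiction. Thus every attainable $\gamma$ is less than $100/K_0\le400/\kappa$. \qed

\end{document}
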